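# Scaling Laws of Sign-Based Optimizers in Power-Law Random Features: How Far Can Signs Go?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study training with coordinate-wise gradient signs in the Gaussian power-law random features (PLRF) model, with feature decay $\alpha$, target decay $\beta$, model size $M$ and $N$ samples. Put $p=2\alpha+2\beta-1>0$. For $\alpha>1/2$, we show that the $M$ signs of a stochastic gradient resolve only about $M^{2/(2\alpha+1)}$ features. We then determine the optimal risk, up to factors $M^{o(1)}$, over all optimizers that observe residuals and signs of combinations of the $M^{o(1)}$ most recent gradients. The optimizer that attains it knows the sketch, and its decoding cost is not counted in the compute $MN$. For noiseless labels, $\alpha>1/2$ and $\beta<1/2$, the best compute-optimal slope is $p/\min\{\alpha+3/2,3\}$, against $p/2$ with exact gradients.

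Adding up signs can be weaker still. For $1/2<\alpha\le1$ and $\beta<1/2$, no predetermined, polynomially bounded schedule gives batch-size-one signSGD a steeper slope of expected risk than the SGD slope $p/(2\alpha+1)$. In this range, that disproves the warmup-stable-decay improvement predicted by Kim, Song and Yun. All our theorems concern the exact discrete dynamics.

## 1 Introduction

The loss of a language model falls as a power of its size, data and compute (Kaplan et al., 2020). An optimizer that improved the exponent would eventually outrun any constant-factor speedup. The PLRF model is a setting in which such exponents can be computed. For $\alpha>1/2$ and $\beta<1/2$, Paquette et al. (2024) find that SGD reaches risk $\mathfrak f^{-p/(2\alpha+1)}$ with compute $\mathfrak f$.

Kim, Song and Yun (2026) made the corresponding calculation for signSGD, a common stand-in for Adam. From an ODE approximation, they predicted a steeper slope than SGD in two situations: where gradient noise limits SGD, and under a warmup-stable-decay (WSD) schedule when $\beta$ is small. They left open what scheduling can achieve elsewhere.

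The schedule is only one design choice. One can also add momentum, adapt the step to the loss, or process the signs nonlinearly. We therefore ask: *what is the best scaling law that gradient signs allow, and does signSGD come close to it?*

### 1.1 Our Contribution

1. We determine, up to logarithms, how well a sign vector predicts each feature. For $\alpha>1/2$ it acts as a low-pass filter with cutoff $M^{2/(2\alpha+1)}$ (Proposition 1).
2. We prove matching upper and lower risk bounds for sign-based optimizers that know the sketch, see residuals, and combine $M^{o(1)}$ gradients before taking signs. They hold for all $\alpha>0$, $p>0$ and Gaussian label noise of variance at most one (Theorem 2). The lower bound extends to Signum and Lion with fixed momentum and polynomially bounded steps (Corollary 3).
3. We obtain the optimal compute exponent of this class, and its exact gap to unquantized gradients (Corollary 4).
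4. We bound the slope of expected risk for predetermined, polynomially bounded weighted sums of gradient signs (Theorem 5). For $1/2<\alpha\le1$ and $\beta<1/2$, such scheduling cannot lift signSGD above the SGD slope.

### 1.2 Related Work

**Scaling Law Theory.** Paquette et al. (2024) and Lin et al. (2024) analyze SGD in the PLRF model. Ferbach et al. (2025) obtain better exponents with dimension-adapted momentum. Zhang et al. (2026) bound the risk of SGD with unbiased stochastic quantization. These works treat particular update rules.

**SignSGD Dynamics.** The closest work is Kim, Song and Yun (2026), whose model we use. Their analysis, like that of Xiao et al. (2024), starts from the arcsine formula for the mean update. We use this formula without linearizing it. Wang et al. (2026) optimize the schedule in an SDE model with diagonal covariance, where the sign acts as a preconditioner. A Gaussian sketch removes that alignment.

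**Optimization from Limited Information.** Mayekar and Tyagi (2020) and Acharya et al. (2021) prove lower bounds for compressed gradients over worst-case convex problems. Hill and Slawski (2026) study regression from one-bit data. We borrow several ideas:

- Nonlinear decoding of quantized measurements can beat linear decoding (Goyal et al., 1998). Our proof uses a correction step from Jacques et al. (2013).
- Function values alone allow quadratic optimization at a cost quadratic in the dimension (Flaxman et al., 2005; Shamir, 2013).
- Our probing game is related to learning with partially observed attributes (Cesa-Bianchi et al., 2011).
- Log-Sobolev inequalities bound mutual information (Aras et al., 2019).

## 2 Problem Setup

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The subscripts in $v_I$, $v_{\le m}$ and $v_{>m}$ restrict coordinates, with zero padding when needed. For a square matrix, $F_{\le m}$ is the leading block.

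Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the fixed model parameters and may change from line to line. We take $M$ large. "W.h.p." means with probability at least $1-M^{-K}$ for any prescribed $K$, on which constants may depend.

### 2.2 Model

Let $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_i=i^{-2\alpha}$. A sample is
$$x=H^{1/2}z,\qquad y=\langle x,w^*\rangle+\sigma z_0,$$
where $z\in\mathbb R^d$ and $z_0\in\mathbb R$ are independent standard Gaussians and $0\le\sigma\le1$. The sketch is $S=G/\sqrt M$, where $G\in\mathbb R^{M\times d}$ has independent standard Gaussian entries. The excess risk is
$$L(\theta)=|H^{1/2}(S^\top\theta-w^*)|^2 .$$

Throughout, $\alpha>0$, $p>0$ and $d\ge r_0M$ for a fixed $r_0>1$. If $\alpha\le1/2$, we also assume $d\lesssim M$. We take $M^{1/\nu}\le N\le M^\nu$ for a fixed $\nu>1$.

The target is $w_i^*=\omega_i i^{-\beta}$, with unknown, independent, uniform signs $\omega_i$. Flipping $\omega_i$ together with column $i$ of $S$ changes neither the law of $(Sx,y)$ nor the function $L$. So for optimizers that do not read $S$, including signSGD, Signum and Lion, our lower bounds also hold for the fixed target $w_i^*=i^{-\beta}$.

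**Sign-based optimizers.** Fix a window $W\ge1$ and a number of thresholds $Q\ge1$. At each step $t=1,\dots,N$:

1. The optimizer chooses $\theta_t$, and a fresh sample is drawn.
2. It observes the residual $r_t=\langle Sx_t,\theta_t\rangle-y_t$. The gradient $g_t=2r_tSx_t$ stays hidden.
3. It chooses scalars $c_0,\dots,c_{W-1}$ and $\tau_1,\dots,\tau_Q$, and observes
$$\operatorname{sign}\Big(\sum_{i<\min(W,t)}c_i\,g_{t-i}-\tau_q\mathbf 1\Big),\qquad q=1,\dots,Q .$$

Finally it outputs $\theta_{\rm out}$. Every choice may depend on $S$, on $(\alpha,\beta,\sigma)$, on private randomness and on all earlier observations. We assume
$$\ell:=WQ\log M=M^{o(1)} .$$

The class contains signSGD with any learning-rate rule based on these observations, and with minibatches of size $M^{o(1)}$. It also contains any optimizer run on gradients rounded deterministically to a fixed number format.

### 2.3 Representation of the Result

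Compute is $\mathfrak f=MN$. This counts gradient evaluations and transmitted signs, but not the optimizer's internal work. The *compute-optimal slope* is the supremum of those $\eta$ for which some allocation $M=\mathfrak f^{x}$, $0<x<1$, gives risk $O(\mathfrak f^{-\eta})$.

The approximation error has order
$$\mathcal A(M)=M^{-2\alpha}\sum_{i\le M}i^{-2\beta}.$$
This is $\asymp M^{-\min(p,2\alpha)}$, with an extra logarithm when $\beta=1/2$.

## 3 Analyzing the Sign Vector

Given the residual, observing $\operatorname{sign}(g)$ is the same as observing $s=\operatorname{sign}(Sx)$. For a fixed sketch, define
$$\psi(s)=\mathbb E[z\mid s],\qquad F=\mathbb E[\psi(s)\psi(s)^\top].$$
Thus $v^\top Fv$ is the part of the variance of $\langle v,z\rangle$ that the best decoder can explain. Put
$$n=\begin{cases}\lceil M^{2/(2\alpha+1)}\rceil,&\alpha>1/2,\\ M,&\alpha\le1/2,\end{cases}\qquad \iota(m)=\min\{1,(n/m)^{2\alpha}\},$$
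and let $D$ be diagonal with $D_{ii}=\iota(\min\{i,M\})$.

**Proposition 1.** W.h.p. over the sketch,
$$F\preceq(\log M)^CD,\qquad F_{\le m}\succeq(\log M)^{-C}D_{\le m}\quad\text{for all } m\le M/(\log M)^C .$$

Two observations explain the cutoff when $\alpha>1/2$.

1. **Few signs depend on the tail.** Features beyond index $n$ change a coordinate of $Gx$ by about $n^{1/2-\alpha}$. They can affect only the roughly $Mn^{1/2-\alpha}$ coordinates that are already this close to zero.
2. **Nearby features mask later ones.** The next $n$ features act as full-rank noise on those coordinates once $Mn^{1/2-\alpha}\lesssim n$. Equality gives the cutoff.

## 4 Main Results

### 4.1 Optimal Loss Formula

For $m\ge1$, define
$$\mathcal C(m)=\min\{m/\iota(m),\,m^2\},\qquad \Phi(m)=\mathcal C(m)\,(1+\sigma^2m^p).$$
Let $m_*$ solve $\Phi(m_*)=N$, and set
$$R(M,N)=\mathcal A(M)+m_*^{-p}.$$

**Theorem 2.** Under the assumptions of Section 2:

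(i) Every sign-based optimizer satisfies $L(\theta_{\rm out})\ge\ell^{-C}R(M,N)$ with probability $1-o(1)$.

(ii) Some sign-based optimizer with $W=Q=1$ satisfies $L(\theta_{\rm out})\le(\log M)^CR(M,N)$ with probability $1-o(1)$.

(iii) For optimizers that observe residuals and exact gradients, both statements hold with $\mathcal C(m)=m$ and $\ell=\log M$.

**Interpretation.** Up to factors $\ell^{C}$, learning the first $m$ features takes $\Phi(m)$ samples. For $\sigma=0$ and $\alpha>1/2$, the formula reads
$$R(M,N)\asymp\underbrace{\mathcal A(M)}_{\text{approximation}}+\underbrace{N^{-p}}_{\text{data}}+\min\Big\{\underbrace{\big(NM^{\frac{4\alpha}{2\alpha+1}}\big)^{-\frac p{2\alpha+1}}}_{\text{decoding signs}},\ \underbrace{N^{-p/2}}_{\text{using losses only}}\Big\}.$$
The last term is absent with exact gradients. Far beyond the cutoff, signs carry so little information that it is optimal to ignore them and use loss values.

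Signum (Bernstein et al., 2018) and Lion (Chen et al., 2023) have infinite windows with geometrically decaying weights. They obey the same lower bound.

**Corollary 3.** Let $\theta_1=0$ and
$$\theta_{t+1}=\mu_t\theta_t-\gamma_t\operatorname{sign}\Big(\sum_{i<t}b_ig_{t-i}\Big).$$
Assume that $b_0>0$ and $|b_i|\lesssim\varrho^i$ are fixed, with $\varrho<1$, and that $|\mu_t|\le1$ and $|\gamma_t|\le M^\nu$ are predetermined. Then $L(\theta_{N+1})\ge(\log M)^{-C}R(M,N)$ with probability $1-o(1)$.

### 4.2 Compute-Optimal Result

**Corollary 4.** Fix $\sigma\in[0,1]$, and put
$$\kappa=\max\Big\{1,\frac p{2\alpha}\Big\},\qquad \Delta=\min\big\{1,(\alpha+\tfrac12-\kappa)_+\big\}.$$
The best compute-optimal slopes for sign-based and exact-gradient optimizers are
$$\eta_{\rm sign}=\frac p{1+\kappa+\Delta+p\,\mathbf 1_{\sigma>0}},\qquad \eta_{\rm exact}=\frac p{1+\kappa+p\,\mathbf 1_{\sigma>0}} .$$

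Signs therefore cost nothing in the exponent exactly when $\alpha\le1/2$ or $p\ge\alpha(2\alpha+1)$.

### 4.3 Effect of Learning-Rate Scheduling

SignSGD outputs a weighted sum of sign vectors, and this imposes a further limit.

**Theorem 5.** Let $\alpha>1/2$, $b=\min\{2\alpha+1,3\}$ and $\varepsilon>0$. Suppose that
$$\theta_{\rm out}=\sum_{t\le N}\gamma_t\operatorname{sign}(g_t),$$
with predetermined real weights $|\gamma_t|\le M^\nu$. Each query $\theta_t$ may be any function of $S$ and the earlier samples. Then, for large $M$,
$$\mathbb E\,L(\theta_{\rm out})\ge(MN)^{-p/b-\varepsilon}.$$

This covers zero-initialized signSGD with batch size one. It also covers weight decay, iterate averaging and momentum applied after the sign, provided the resulting weights satisfy the hypothesis.

**Table 1.** Compute-optimal slopes for $\sigma=0$ and $\beta<1/2$.

| | $\frac12<\alpha\le1$ | $1<\alpha\le\frac32$ | $\alpha>\frac32$ |
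|---|---|---|---|
| Best with exact gradients | $p/2$ | $p/2$ | $p/2$ |
| Best sign-based optimizer | $p/(\alpha+\frac32)$ | $p/(\alpha+\frac32)$ | $p/3$ |
| Sums of signs (Theorem 5) | $\le p/(2\alpha+1)$ | $\le p/3$ | $\le p/3$ |
| SGD (Paquette et al., 2024) | $p/(2\alpha+1)$ | $p/(2\alpha+1)$ | $p/(2\alpha+1)$ |

**Comparison with the WSD prediction.** Kim, Song and Yun predict a WSD slope above $p/(2\alpha+1)$ when $\alpha>1/2$ and $\frac12-\alpha<\beta<\frac{2\alpha-1}{2(4\alpha-1)}$. Theorem 5 rules this out for the expected risk whenever $\alpha\le1$. At their example $(\alpha,\beta)=(1,0)$, the prediction is $6/17$ and our ceiling is $1/3$.

The discrepancy can be located. Their replacement of the drift term requires $N^{-p/(2\alpha)}\lesssim\gamma_0^2MN^{-2c}$, where $\gamma_0$ is the peak rate and $c$ the decay exponent. In this example $N=M^{11/6}$, $\gamma_0=M^{-5/6}$ and $c=1/11$. The left side is $M^{-11/12}$ and the right side is $M^{-1}$, so the inequality fails.

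## 5 Discussion: Where and Why Do Signs Lose?

**Mechanisms.** In the first column of Table 1, there are two separate losses. Taking signs discards information, which raises the denominator from $2$ to $\alpha+3/2$. Summing the signs instead of decoding them raises it to at least $2\alpha+1$.

**Role of Model Size.** Extra coordinates supply extra measurements of each sample. For $\sigma=0$, $\beta<1/2$ and $1/2<\alpha<3/2$, the optimal size is $M=\mathfrak f^{(2\alpha+1)/(2\alpha+3)}$. This exceeds the number of samples and is larger than approximation alone requires.

**Comparison with Simple Methods.** Let $\alpha>1/2$, $0\le\beta<1/2$ and $\sigma>0$. The bounds of Lin et al. (2024) give tuned SGD the risk $M^{-p}+N^{-p/(p+1)}$ up to logarithms, hence slope $p/(p+2)$. By Corollary 4, it strictly beats every optimizer in our class, even one with unlimited decoding power.

## 6 Conclusion

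We determined the optimal PLRF scaling law for sign-based optimizers with subpolynomial windows. For $\alpha>1/2$, it is governed by a resolution cutoff at $M^{2/(2\alpha+1)}$. For $1/2<\alpha\le1$, $\beta<1/2$ and noiseless labels, signSGD with a predetermined, polynomially bounded schedule falls short of this optimum in expected risk and does not improve on the SGD slope. Appendix A lists what remains open.

---

# Supplementary Materials

**Overview of Appendix.** Appendix A states limitations, and Appendix B collects tools. Appendix C proves Proposition 1. Appendices D and E prove Theorem 2, Appendix F proves the corollaries, and Appendix G proves Theorem 5.

## A Limitation and Future Work

**Limitation.** The optimizer of Theorem 2(ii) uses the sketch and the residuals, and we do not bound its running time. The sign lower bounds do not cover polynomially large batches or momentum windows, error feedback, coordinate-dependent thresholds, or full-precision Adam.

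**Future Work.** For $\alpha>1$, Theorem 5 leaves a gap between the SGD slope and $p/3$. Whether scheduling helps signSGD inside this gap is open. So is attaining $\eta_{\rm sign}$ with $O(M)$ operations per step when $\alpha>1/2$.

## B Preliminaries

Write $u=H^{1/2}w^*$ and $e(\theta)=H^{1/2}S^\top\theta-u$. Then $L=|e|^2$ and $r=\langle e,z\rangle-\sigma z_0$. Let $A=GH^{1/2}$, with rows $A_j$.

We use the following standard results.

**(T1) Gaussian matrices** (see Vershynin, 2018). With probability at least $1-2e^{-ct^2}$, the singular values of a standard Gaussian $k\times k'$ matrix, $k\le k'$, lie within $\sqrt k+t$ of $\sqrt{k'}$. For a fixed matrix $T$, w.h.p. $\|GT\|\lesssim\|T\|_{\rm HS}+\sqrt M\|T\|$.

**(T2) Relative VC bounds** (see Boucheron et al., 2005). For $M$ i.i.d. points and a class of VC dimension $v\ge1$, w.h.p. every set satisfies $\hat P\le2P+Cv\log M/M$ and $P\le2\hat P+Cv\log M/M$. Here $\hat P$ is the empirical measure.

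**(T3) Matrix Chernoff** (Tropp, 2012). Let $0\preceq X_g\preceq\Lambda I_m$ be independent, and let $\mu=\lambda_{\min}(\sum\mathbb EX_g)$. Then $\lambda_{\min}(\sum X_g)\ge\mu/2$ except with probability $me^{-\mu/(8\Lambda)}$.

**(T4) Information.** Let $\omega$ be uniform on a cube, let $\omega^i$ be its $i$th flip, and let $X\sim P_\omega$. Then
$$\mathsf I(\omega;X)\le\tfrac12\sum_i\mathbb E\,\mathrm{KL}(P_\omega\|P_{\omega^i}).$$
To see this, apply the inequality $\operatorname{Ent}(f^2)\le\frac12\sum_i\mathbb E(f(\omega)-f(\omega^i))^2$ of Gross (1975) to the square root of the density. Then integrate, and bound squared Hellinger distance by KL.

We also use Fano's inequality. If an event has $\omega$-probability at most $p_0$ for each fixed value of $X$, its joint probability is at most $(\mathsf I(\omega;X)+\log2)/\log(1/p_0)$.

**(T5) Martingales** (Freedman, 1975). If a real martingale starts at zero, has increments bounded by $\Lambda$, and has predictable variance at most $v$, then its $L^q$ norm is $\lesssim\sqrt{qv}+q\Lambda$ for $q\ge2$.

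**Lemma 6.** For $0\le i_0=o(M)$, w.h.p.
$$\min_\theta|e(\theta)_{>i_0}|^2\gtrsim M^{-2\alpha}\sum_{i_0<i\le M}i^{-2\beta}.$$
In particular, $\min L\gtrsim\mathcal A(M)\gtrsim M^{-p}$.

*Proof.* Keep only the coordinates in $(i_0,r_0M]$, on which $\lambda_i\gtrsim M^{-2\alpha}$. There the vectors $S^\top\theta$ form a uniformly random $M$-dimensional subspace of a space of dimension at least $(1+c)M$. W.h.p. its orthogonal complement carries a constant fraction of the squared norm of any fixed vector. ∎

For $\alpha>1/2$, let $a_j=(A_j)_{>n}$. For $J\subset[M]$, let $U_J$ be the span of the first $n$ coordinate vectors and $\{a_j:j\in J\}$. Let $P_J$ be the orthogonal projector onto $U_J$. Note that $Mn^{1/2-\alpha}\asymp n$.

**Lemma 7.** Let $\alpha>1/2$ and $n\le k\le n\ell^{C_0}$ for a fixed $C_0$. W.h.p.:

(a) $|a_j|^2\lesssim n^{1-2\alpha}$ and $|(A_j)_{\le n}|\ge\ell^{-C}$ for every $j$.

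(b) For all unit $v\in\mathbb R^n$, all $\tau$ and all $t>0$, at most $C(Mt+n\log M)$ rows satisfy $|\langle G_j,v\rangle-\tau|\le t$.

(c) $|\sum_{j\in J}c_ja_j|^2\ge\ell^{-C}n^{1-2\alpha}|c|^2$ for all $|J|\le2k$ and $c\in\mathbb R^J$.

(d) Let $I=(m,2m]$ with $k\log M\le m\le M/2$. For all $|J|\le2k$ and all unit $v\in U_J$,
$$\max_{i\in I}v_i^2\le\ell^C\iota(m),\qquad k|v_I|^2\le\ell^Cm\,\iota(m).$$

The constants in (a) and (b) do not depend on $C_0$.

*Proof.* Part (a) is chi-square concentration, using the first $C\log M$ coordinates for the lower bound. Part (b) follows from (T2), because these slabs have VC dimension $O(n)$ and Gaussian measure at most $t$.

For (c), take $n'=\lceil Ck\log M\rceil=o(M)$. Apply (T1) to the block of $G$ with rows $J$ and columns $(n,n+n']$, with a union bound over $J$. This gives the lower bound $\lambda_{n+n'}n'|c|^2/4$.

For (d), write $v_{>n}=\sum c_ja_j$. By (c), $|c|^2\le\ell^Cn^{2\alpha-1}$. W.h.p. $G_{ji}^2\lesssim\log M$ for $i\in I$, so $v_i^2\lesssim k\lambda_m|c|^2\log M$. By (T1) and a union bound, every $J\times I$ block of $G$ has norm $\lesssim\sqrt m$. Hence $|v_I|^2\lesssim m\lambda_m|c|^2$. ∎

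## C Proof of Proposition 1

In this section $\ell=\log M$.

### C.1 Upper Bound

We always have $F\preceq I$, which settles $\alpha\le1/2$. Let $\alpha>1/2$. Since $v^\top Fv\le2|v_{\le n}|^2+2v_{>n}^\top Fv_{>n}$, it suffices to treat a unit vector $v$ supported beyond $n$.

Put $t=\ell n^{1/2-\alpha}$ and $J=\{j:|\langle G_j,x_{\le n}\rangle|\le t\}$. W.h.p. over $z$, we have $|x_{\le n}|\ge\ell^{-C}$ and $|\langle a_j,z\rangle|<t$ for all $j$. On this event, Lemma 7(b) gives $|J|\le k:=n\ell^C$, and $z_{\le n}$ determines every sign outside $J$. Reset $J=\emptyset$ whenever $|J|>k$.

Let $\mathcal G$ be generated by $z_{\le n}$ and $(\langle a_j,z\rangle)_{j\in J}$. Some $\mathcal G$-measurable $s'$ then equals $s$ w.h.p.

Put $X=\langle v,z\rangle$, and let $\hat X(s)$ be $\mathbb E[X\mid s]$ clipped to $[-\ell,\ell]$. Gaussian tails give, for any fixed $K$,
$$\mathbb E(X-\mathbb E[X\mid\mathcal G])^2\le\mathbb E(X-\hat X(s'))^2\le\mathbb E(X-\mathbb E[X\mid s])^2+M^{-K}.$$
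Since $J$ depends only on $z_{\le n}$, it follows that $v^\top Fv\le\mathbb E|P_Jv|^2+M^{-K}$.

Lemma 7(a) gives $\mathbb P(j\in J)\le\ell^Ct$. Together with Lemma 7(c), this yields
$$\mathbb E|P_Jv|^2\le\ell^Cn^{2\alpha-1}\,\mathbb E\sum_{j\in J}\langle a_j,v\rangle^2\le\ell^Cn^{\alpha-1/2}|Av|^2 .$$
By (T1), $|Av|^2\lesssim M\sum_i\lambda_{\min(i,M)}v_i^2$ for all $v$ simultaneously. As $Mn^{\alpha-1/2}\asymp n^{2\alpha}$, the upper bound follows.

### C.2 Lower Bound on Average

Flipping a column of $G$ shows that $\mathbb E_GF$ is diagonal. For any statistic $T_i$ of $(G,s)$, Cauchy–Schwarz gives
$$\mathbb E_GF_{ii}\ge(\mathbb E\,T_iz_i)^2/\,\mathbb E\,T_i^2 .$$

Let $\bar x=x/|x|$. We have
$$\mathbb E\,\bar x_iz_i\ge\sqrt{\lambda_i}\,\frac{(\mathbb E|z_i|)^2}{\mathbb E|x|}\gtrsim\sqrt{\frac{\lambda_i}{\operatorname{tr}H}},\qquad \mathbb E\,\bar x_i^2\lesssim\frac{\lambda_i}{\operatorname{tr}H}.$$
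The second bound uses $\mathbb E|x|^{-4}\lesssim(\operatorname{tr}H)^{-2}$. This follows by grouping coordinates in fives and applying Jensen's inequality, since $\mathbb E(\chi_5^2)^{-2}<\infty$.

Suppose $\alpha>1/2$. Among unit vectors supported on the first $n$ coordinates, let $\hat x$ minimize the number of sign errors on the first half of the rows. A Gaussian row separates two vectors with probability equal to their angle divided by $\pi$. Apply (T2) given $x$, comparing $\hat x$ with the direction of $x_{\le n}$:
$$\vartheta:=\mathbb E\,\angle(\hat x,x)\lesssim\mathbb E\frac{|x_{>n}|}{|x|}+\frac{n\ell}M\lesssim\frac{n\ell}M .$$

Now average over the second half of the rows to form
$$T=\hat x+\sqrt{\pi/2}\ \operatorname*{avg}_j\,G_j\big(s_j-\operatorname{sign}\langle G_j,\hat x\rangle\big).$$
Given $x$ and the first half, $T$ has mean $\bar x$. Each summand vanishes outside a wedge of probability $\angle(\hat x,x)/\pi$. Conditional on this wedge, $G_{ji}^2$ has bounded mean, because Gaussian radius and angle are independent. Thus $\mathbb E\,T_i^2\lesssim\lambda_i/\operatorname{tr}H+\vartheta/M$.

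For $\alpha\le1/2$, take $\hat x=0$ and $\operatorname{sign}0=0$. The same bound then holds with $\vartheta=1$. In both cases,
$$\mathbb E_GF_{ii}\gtrsim\frac{\lambda_i}{\lambda_i+\vartheta\operatorname{tr}H/M}.\tag{1}$$
For $\alpha>1/2$ we have $n/M^2\asymp\lambda_n$, so the right side is $\gtrsim\iota(i)/\ell$.

### C.3 Lower Bound for a Typical Sketch

Split the rows into $\Gamma$ groups of size $M'=\lfloor M/\Gamma\rfloor$, where $\Gamma$ is a power of $\ell$ chosen below. Let $F^{(g)}$ and $D'$ be the analogues of $F$ and $D$ for one group. Then $F\succeq F^{(g)}$ for each $g$.

Take $m\le M/\ell^C\le M'$. By (1), $\mathbb EF^{(g)}_{\le m}\succeq cD'_{\le m}/\ell$. For $\alpha\le1/2$, this uses $\operatorname{tr}H\lesssim M\lambda_M\ell$ and a sufficiently large $C$.

Section C.1 gives $F^{(g)}\preceq\ell^{C_1}D'$ w.h.p., with $C_1$ independent of $\Gamma$. Replace $F^{(g)}$ by zero when this fails, and normalize its leading block by $(D'_{\le m})^{-1/2}$ on both sides. Then (T3) with $\Gamma=\lceil\ell^{C_1+3}\rceil$ gives, w.h.p.,
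$$F_{\le m}\succeq\frac1\Gamma\sum_gF^{(g)}_{\le m}\succeq\frac c\ell D'_{\le m}\succeq\ell^{-C}D_{\le m}.\qquad∎$$

## D Derivation of the Lower Bound

### D.1 Reduction to One Band

Fix an integer $m$ with $M^c\le m\le M/\ell$, and put
$$I=(m,2m],\qquad a=m^{-\alpha-\beta},\qquad \varepsilon=2^{-\alpha-\beta}a\sqrt m/10\asymp m^{-p/2}.$$

**Goal.** We show that there is a constant $C_*$ such that $\Phi(m)\ge N\ell^{C_*}$ implies $L(\theta_{\rm out})\ge\varepsilon^2$ with probability $1-o(1)$.

This proves Theorem 2(i). Indeed, $\Phi(m)/m$ is nondecreasing and $m_*\ge M^c$, so we may take $m=\lceil m_*\ell^{C_*}\rceil$. Lemma 6 handles the case where this exceeds $M/\ell$, and it also supplies the term $\mathcal A(M)$.

Condition on the private randomness, the signs outside $I$, and a sketch satisfying Lemmas 6 and 7. From now on $\omega$ denotes $\omega_I$.

**Lemma 8.** Fix $\theta$ and a subspace $U$ whose restriction to $I$ has dimension at most $k$. Then
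$$\mathbb P_\omega\big(\operatorname{dist}(e(\theta),U)<\varepsilon\big)\le41^ke^{-m/4}.$$

*Proof.* Divide each coordinate $i\in I$ by $|u_i|$. The event places $\omega$ within $\sqrt m/10$ of a fixed affine space of dimension at most $k$. The part of this space in the ball of radius $2\sqrt m$ has a $\sqrt m/10$-net of size at most $41^k$. A sign vector within $\sqrt m/5$ of a net point disagrees with that point's signs in at most $m/25$ places. Hoeffding's inequality finishes the proof. ∎

### D.2 Below the Cutoff, and Exact Gradients

Reveal $(z_{\le2m},Sx,y)$ for every sample. These data determine any optimizer's run. Given the features, $y$ is the sum of $\langle u_I,z_I\rangle$, a known term, and Gaussian noise. By Lemma 6, the noise variance is at least $\sigma^2+M^{-C}$. The Gaussian channel bound gives
$$\mathsf I(\omega;\text{data})\le\frac N2\log\Big(1+\frac{m^{-p}}{\sigma^2+M^{-C}}\Big)\lesssim\frac{N\log M}{1+\sigma^2m^p}.$$

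If $\mathcal C(m)\le m\ell^C$, this is $o(m)$ for large $C_*$. Fano's inequality and Lemma 8 with $k=0$ then prove the goal. This covers exact gradients, the case $\alpha\le1/2$, and the case $m\le n\ell^{C_1}$ for any fixed $C_1$.

For the rest of this appendix, $\alpha>1/2$ and $m>n\ell^{C_1}$ with $C_1$ sufficiently large.

### D.3 Simulation by a Probing Game

In the probing game, a player chooses $\theta_t$ and then sees $(z_t)_{\le n}$ and $r_t$. It may afterwards, at any time, ask for values $\langle a_j,z_t\rangle$. It may use at most $k$ distinct rows for each sample.

We claim that a budget $k=\lceil n\ell^C\rceil$ suffices to simulate any sign-based optimizer w.h.p. Because residuals are known, each sign query has the form $\operatorname{sign}(GX-\tau\mathbf 1)$, where $X=\sum_{i<W}c_ix_{t-i}$ and $c$ is known. W.h.p., for all $t,j$ and $c$,
$$|\langle G_j,X_{>n}\rangle|\le\ell^2n^{1/2-\alpha}|c|,\qquad |X_{\le n}|\ge\ell^{-C}|c| .$$
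The first bound follows from Lemma 7(a). The second follows from (T1), applied to the first $C(W+\log M)$ coordinates of each window.

For $c\ne0$, the player finds the rows with $|\langle G_j,X_{\le n}\rangle-\tau|\le\ell^2n^{1/2-\alpha}|c|$. It probes them in every sample of the window. All other signs are already determined.

By Lemma 7(b), there are at most $n\ell^C$ such rows. Each sample enters at most $WQ$ queries, which proves the claim. If the budget would be exceeded, the player guesses.

### D.4 A Regularized Game

Define $\rho(e)=\min_{|J|\le k}\operatorname{dist}(e,U_J)$ and $e_t=e(\theta_t)$, with $\theta_{N+1}=\theta_{\rm out}$. Let $\mathcal S$ be the event that $\rho(e_t)<\varepsilon$ for some $t\le N+1$. Since $L\ge\rho^2$, it suffices to prove $\mathbb P(\mathcal S)=o(1)$.

Add to $r_t$ independent Gaussian noise of variance $(\varepsilon^2-\rho(e_t)^2)_+$. This changes nothing before $\mathcal S$ occurs, so it preserves $\mathbb P(\mathcal S)$. For a fixed $J$, the variance of $r$ given $P_Jz$ is now
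$$V_J(e)=|e-P_Je|^2+\sigma^2+(\varepsilon^2-\rho(e)^2)_+\ \ge\ \varepsilon^2+\sigma^2 .$$

For a fixed transcript, Lemma 8 bounds the $\omega$-probability of $\mathcal S$ by
$$(N+1)(M+1)^k41^ke^{-m/4}\le e^{-m/5}.$$
By Fano's inequality, the goal therefore follows from
$$\mathsf I(\omega;\text{transcript})\le\ell^CN\zeta,\qquad \zeta:=\frac{a^2(1+m\iota(m))}{\varepsilon^2+\sigma^2}\asymp\frac m{\Phi(m)}.\tag{2}$$
Our choice of $C_1$ makes $\zeta$ smaller than any required fixed power of $1/\ell$.

Flipping $\omega_i$ adds to $e$ a vector $\delta_i$ supported on coordinate $i$, with $|\delta_i|\le2a$.

**Lemma 9.** For all $e$ and $|J|\le k$,
$$\sum_{i\in I}\Big(\frac{V_J(e+\delta_i)}{V_J(e)}-1\Big)^2\le\ell^C\zeta .$$

*Proof.* Write $q_J=e-P_Je$. The first term of $V_J$ changes by at most $4a|(q_J)_i|+4a^2$. The squares of these changes sum to $\lesssim a^2V_J(e)$, since $ma^2\asymp\varepsilon^2$.

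The last term changes only if $\rho(e)$ and $\rho(e+\delta_i)$ are both at most $2\varepsilon$. In that case, let $J_0$ and $J_i$ attain the two minima. Then
$$2\langle q_{J_i},\delta_i\rangle\le\rho(e+\delta_i)^2-\rho(e)^2\le2\langle q_{J_0},\delta_i\rangle+4a^2 .$$
The vector $q_{J_i}-q_{J_0}$ lies in $U_{J_0\cup J_i}$ and has norm at most $5\varepsilon$. By Lemma 7(d), the change is therefore
$$\lesssim a|(q_{J_0})_i|+a\varepsilon\ell^C\sqrt{\iota(m)}+a^2 .$$
These squares sum to at most $\ell^Ca^2\varepsilon^2(1+m\iota(m))$. Dividing by $V_J(e)^2$ proves the lemma. ∎

Next we control the effect of choosing probes adaptively. Fix one sample, let $J$ be its final probe set, and put
$$\bar r=r-\langle P_Je,z\rangle,\qquad V=V_J(e),\qquad Y=1+\frac{\bar r^2}V+\frac{|P_Jz_{>n}|^2}k .$$

**Lemma 10.** For every $\omega$ and $h\ge0$, $\ \mathbb P_\omega\big(Y>C(\log M+h)\big)\le e^{-h}$.

*Proof.* The last term of $Y$ is controlled by chi-square tails and a union bound over $J$.

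By induction on the observations, the samples remain independent given the transcript. Each is a Gaussian conditioned on its own revealed linear functionals.

Let $\bar r_l$ and $V_l$ be the values of $\bar r$ and $V$ after $l$ probes of our sample. The next probe reveals $\langle q,z\rangle$ for a unit vector $q$ orthogonal to the directions already seen. With $\xi=\langle q,e\rangle$, its conditional law is
$$\mathcal N\big(\xi\bar r_l/V_l,\ 1-\xi^2/V_l\big),\qquad\text{and}\qquad V_{l+1}=V_l-\xi^2 .$$
Consequently $Z_l=\bar r_l/V_l$, with $Z_{-1}=0$, is a martingale with conditionally Gaussian increments. Their variances $v_l$ are predictable and satisfy $v_0+\dots+v_l=1/V_l=:T_l$. Pad with zero increments up to $l=k$. We must bound $\bar r_l^2/V_l=Z_l^2/T_l$.

Apply the exponential maximal inequality from each starting index $i\le k$ and at each scale $1\le2^j\le2(k+1)^2$. Outside an event of probability $Ck^2e^{-h/2}$,
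$$|Z_l-Z_{i-1}|^2\le h\,2^jv_i\qquad\text{whenever}\quad v_i+\dots+v_l\le2^jv_i .$$
In particular, the $i$th increment has size at most $\sqrt{hv_i}$.

Given $l$, let $i$ be the first index with $v_i\ge T_l/(k+1)^2$. The earlier increments sum to at most $\sqrt{hT_l}$ in absolute value. Choosing $j$ with $T_l\le2^jv_i<2T_l$ bounds the remaining sum by $\sqrt{2hT_l}$. Hence $Z_l^2\le6hT_l$, and replacing $h$ by $C(\log M+h)$ proves the lemma. ∎

### D.5 The Information Bound

Fix a transcript, and group the conditional densities of its observations by sample. The factors for one sample multiply to the joint density of $(P_Jz,r)$ at its final set $J$. This is an $\omega$-free factor times the $\mathcal N(0,V)$ density at $\bar r$.

Thus $dP_{\omega^i}/dP_\omega=\prod_t\Lambda_{t,i}$, where, dropping the index $t$,
$$\log\Lambda_i=-\frac12\log\frac{V_i'}V+\frac{\bar r^2}{2V}-\frac{(\bar r-h_i)^2}{2V_i'},\qquad V'_i=V_J(e+\delta_i),\quad h_i=\langle\delta_i,P_Jz\rangle .$$

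Lemma 7(d) gives $\sum_ih_i^2/V\le\ell^C\zeta Y$, and Lemma 9 gives $|V'_i/V-1|\le1/2$. Therefore
$$|\log\Lambda_i|\lesssim Y\Big|\frac{V_i'}V-1\Big|+\sqrt Y\,\frac{|h_i|}{\sqrt V}+\frac{h_i^2}V,\qquad\text{so}\qquad \sum_i(\log\Lambda_i)^2\le\ell^C\zeta Y^2 .$$

Each $\Lambda_{t,i}$ is a product of conditional likelihood ratios, each with conditional mean one under $P_\omega$. Hence $\mathbb E_\omega\Lambda_{t,i}=1$. Using $e^x-1-x\le x^2e^{|x|}$ and Lemma 10, we obtain
$$\sum_i\mathbb E_\omega[-\log\Lambda_{t,i}]=\sum_i\mathbb E_\omega[\Lambda_{t,i}-1-\log\Lambda_{t,i}]\le\ell^C\zeta\;\mathbb E_\omega\big[Y^2e^{Y/\ell}\big]\le\ell^C\zeta .$$
Summing over $t$ and applying (T4) proves (2). ∎

## E Derivation of the Upper Bound

Let $\ell=\log M$ and $m=\lfloor\min(m_*,M)/\ell^{C_2}\rfloor$, with $C_2$ large.

### E.1 Parametrization

Let $S_1$ consist of the first $\lfloor M/4\rfloor$ columns of $S$. For $v\in\mathbb R^m$, padded with zeros, put
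$$\theta(v)=S_1(S_1^\top S_1)^{-1}H^{-1/2}v .$$
Then $H^{1/2}S^\top\theta(v)=v+Ev$, where $Ev$ is supported beyond $M/4$. By (T1), w.h.p.
$$|Ev|^2\lesssim\lambda_M\sum_iv_i^2/\lambda_i\qquad\text{for all }v .$$
In particular, $\|E\|\lesssim(m/M)^\alpha$ and $|Eu_{\le m}|^2\lesssim\mathcal A(M)$.

Write $\delta=v-u_{\le m}$ and $\epsilon_0^2=\mathcal A(M)+m^{-p}$. The error $e=e(\theta(v))$ satisfies
$$e_{\le m}=\delta,\qquad |e_{>m}|\lesssim(m/M)^\alpha|\delta|+\epsilon_0 .\tag{3}$$

The optimizer starts at $v=0$ and runs $O(\ell)$ stages of $N_1\asymp N/\ell$ samples. Each stage begins with a known bound $|\delta|\le\epsilon$, computes an estimate $\hat\delta$, subtracts it from $v$, and halves $\epsilon$. It stops when $\epsilon<\ell^{C_2}\epsilon_0$.

It suffices to construct $\hat\delta$ with
$$|\mathbb E\hat\delta-\delta|\le\ell^C|e_{>m}|,\qquad \mathbb E|\hat\delta-\mathbb E\hat\delta|^2\le\ell^C\,\mathcal C(m)\,\frac{\epsilon^2+\sigma^2}{N_1},\tag{4}$$
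where $C$ does not depend on $C_2$.

Indeed, by (3), the bias is at most $\epsilon/4$ for large $C_2$. Since $\epsilon^2\ge m^{-p}$ and $\Phi(m)\le N\ell^{-C_2}$, the variance is at most $\epsilon^2/\ell^3$. By Chebyshev's inequality, all stages succeed with probability $1-o(1)$. The final risk is $\lesssim\ell^{2C_2}\epsilon_0^2\le\ell^CR(M,N)$.

We give one estimator for each branch of $\mathcal C(m)$.

### E.2 Decoding Signs

Query $\theta(v)$, and let $\hat\delta$ be the average of $r\,F_{\le m}^{-1}\psi(s)_{\le m}$. Because $\mathbb E[r\psi(s)]=Fe$, the bias is $F_{\le m}^{-1}(Fe_{>m})_{\le m}$. By the Schur complement inequality and Proposition 1, its squared norm is at most
$$\|F_{\le m}^{-1}\|\ e_{>m}^\top Fe_{>m}\le\ell^C|e_{>m}|^2 .$$

For the variance, split according to whether $r^2\le C\ell(\epsilon^2+\sigma^2)$. On this event, the second moment of one summand is at most
$$C\ell(\epsilon^2+\sigma^2)\operatorname{tr}F_{\le m}^{-1}\le\ell^C(\epsilon^2+\sigma^2)\,m/\iota(m).$$
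The complement is negligible by Gaussian tails and Cauchy–Schwarz, since $\mathbb E|F_{\le m}^{-1}\psi_{\le m}|^4\le M^C$. This proves (4) with cost $m/\iota(m)$.

With exact gradients, use $\psi=\mathbb E[z\mid Sx]$. Then $F$ is the projector onto the row space of $A$. This space contains $v+Ev$ for every $v\in\mathbb R^m$, so $F_{\le m}\succeq I/2$. The same argument gives cost $m$, proving the upper bound in Theorem 2(iii).

### E.3 Using Losses Only

Put $h^2=(\epsilon^2+\sigma^2)/m$. Query $\theta(v+h\xi)$ with a fresh uniform $\xi\in\{\pm1\}^m$, and average $r^2\xi/(2h)$. Since
$$\mathbb E[r^2\mid\xi]=|e+h(\xi+E\xi)|^2+\sigma^2,$$
the mean is $\delta+E^\top e_{>m}$. One summand has second moment $\lesssim m(\epsilon^2+\sigma^2)^2/h^2=m^2(\epsilon^2+\sigma^2)$. This proves (4) with cost $m^2$. ∎

## F Derivation of the Corollaries

**Proof of Corollary 3.** The iterates have norm at most $M^C$, and w.h.p. so do all gradients. Truncating the momentum after $W=C'\log M$ terms changes each argument of the sign by at most $M^{-K}$. Here $K$ can be made arbitrarily large by increasing $C'$.

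Given the past, each argument is a quadratic polynomial in Gaussian variables. Its variance is at least $4b_0^2L(\theta_t)(SHS^\top)_{jj}\ge M^{-C}$, by Lemma 6. The inequality of Carbery and Wright (2001) states that such a polynomial, with variance $v$, lies in $[-h,h]$ with probability $\lesssim(h/\sqrt v)^{1/2}$.

A union bound over coordinates and steps shows that the truncated and original runs coincide with probability $1-o(1)$. Theorem 2(i) applies to the truncated run. ∎

**Proof of Corollary 4.** Up to subpolynomial factors, risk $m^{-p}$ is attainable exactly when $M\ge m^\kappa$ and $N\ge\Phi(m)$. Write $M=m^y$ with $y\ge\kappa$. For $\alpha>1/2$,
$$\log_m\big(M\,\mathcal C(m)\big)=1+y+\min\Big\{1,\ 2\alpha\Big(1-\frac y{\alpha+1/2}\Big)_+\Big\}+o(1).$$
The first branch is minimized at $y=\kappa$, and the second at $y=\max\{\kappa,\alpha+\frac12\}$. The overall minimum is $1+\kappa+\Delta$.

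For $\alpha\le1/2$, or with exact gradients, $\mathcal C(m)=m$ and the minimum is $1+\kappa$. A fixed $\sigma>0$ adds $p$ in every case. ∎

## G Derivation of the Bound for Predetermined Schedules

**Proof Overview.** A sum of signs splits into a drift and a martingale. After we discard a fraction of the directions in a band, every possible drift is nearly orthogonal to both the target and the martingale. Weights large enough to learn the target then create more noise than the drift can remove.

Fix a small $\varepsilon>0$. The constants in $O(\varepsilon)$ are absolute, while other constants may depend on $\varepsilon$. For a large absolute constant $C_3$, put
$$m=\big\lceil(M^{1+C_3\varepsilon}N)^{1/b}\big\rceil\ge M^{1/3}.$$
We prove $\mathbb EL\gtrsim m^{-p}$, which gives Theorem 5 after rescaling $\varepsilon$. By Lemma 6, we may assume $m\le M/4$.

Let $I=(m,2m]$, let $G_I$ be the corresponding columns, and put $B=G_I^\top/M$. W.h.p. the singular values of $B$ are $\asymp M^{-1/2}$. Multiply the weights by $\sqrt M$, so that
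$$(S^\top\theta_{\rm out})_I=\sum_t\gamma_tB\operatorname{sign}(g_t).$$
It suffices to show that the expected squared distance from this vector to $w_I^*$ is $\gtrsim m^{1-2\beta}$.

If $N\le m/2$, the vector lies in the span of the $Bs_t$, where $s_t=\operatorname{sign}(Sx_t)$. This span has dimension at most $m/2$ and is independent of $\omega$, so the claim follows. Assume henceforth that $N>m/2$. Then $M\le m^{b-1}\le m^{2\alpha}$.

Let $Y$ be the matrix with rows $Y_j=A_j/|A_j|$, and let $\varphi=\arcsin$ act entrywise. The Gaussian arcsine identity gives
$$\mathbb E[\operatorname{sign}(g_t)\mid\text{past},\omega]=\tfrac2\pi\varphi(Yv_t),\qquad \mathbb E[ss^\top]=\tfrac2\pi\varphi(YY^\top),$$
where $v_t=e_t/\sqrt{|e_t|^2+\sigma^2}$ has norm at most one.

### G.1 Geometry of the Rows

Put
$$c_0=\frac{2\alpha-1}4,\qquad q_0=\Big\lceil\frac4{c_0\varepsilon}\Big\rceil,\qquad \delta=\frac\varepsilon{4q_0},\qquad P=\lfloor M^{3\delta}\rfloor,\qquad \varpi_i=i^{-\alpha}\log(2i).$$

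For every fixed $K$, the first $K$ coordinates show that $A_j$ lies within distance $t$ of a given line with probability $O(t^{K-1})$. Combine this with Gaussian upper tails. W.h.p., the lines spanned by distinct rows make angles at least $M^{-\delta}$, and
$$|Y_{ji}|\le M^\delta\varpi_i\qquad\text{for all }i,j .$$

Write $\varphi(t)=\sum_k\varphi_kt^k$. The coefficients are nonnegative, sum to $\pi/2$, and satisfy $\sum_{k>P}\varphi_k\gtrsim P^{-1/2}$.

### G.2 The Drift

**Lemma 11.** On these events, there is a subspace $\mathcal V\subset\mathbb R^m$ of dimension at most $m/10$, depending only on $G$, with the following property. Let $\Pi$ be a fixed orthogonal projector that annihilates $\mathcal V$. Let $X$ be a random vector with $\|\langle X,\xi\rangle\|_{L^r}\le r|\xi|$ for all $\xi$ and $r\ge2$. Then
$$\mathbb E\sup_{|v|\le1}|\langle X,\Pi B\varphi(Yv)\rangle|\le M^{O(\varepsilon)}m^{1-b/2}.$$
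Taking $X$ to be a constant unit vector gives the same bound for $\sup_v|\Pi B\varphi(Yv)|$.

*Proof.* **Removing the singularity.** Let $f$ be the part of $\varphi$ of degree at most $P$. By the angle bound, at most one row satisfies $|\langle Y_j,v\rangle|>1-cM^{-2\delta}$. Hence $\varphi(Yv)-f(Yv)$ is superpolynomially small except in one coordinate, where it is at most $\pi/2$.

Each column of $B$ has norm $\lesssim M^{-1/2}\le m^{1-b/2}$. Taking $r=\log M$ shows that the exceptional coordinate contributes $\lesssim m^{1-b/2}\log M$. Entrywise errors of size $M^{-2}$ are also negligible.

**Expanding in the tail.** Split $v=v'+v''$ after coordinate $h=\lceil M^\varepsilon\rceil$. Round $v'$ toward zero on a grid of mesh $M^{-4}$. This changes $f(Yv)$ by at most $M^{-2}$ per entry, and it leaves $\exp(O(h\log M))$ possible values of $v'$.

We have $|\langle Y_j,v''\rangle|\le M^{\delta-c_0\varepsilon}$, and $|f^{(q)}|\le2P^q$ on $[-1,1]$. Taylor's theorem gives, up to an entrywise error $M^{-2}$,
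$$f(Yv)=\sum_{q<q_0}\frac1{q!}\sum_{\mathbf i\in(h,d]^q}v_{\mathbf i}\,f_{\mathbf i}(v'),\qquad f_{\mathbf i}(v')_j=f^{(q)}(\langle Y_j,v'\rangle)\prod_{l\le q}Y_{ji_l}.$$
Here $v_{\mathbf i}=\prod_lv_{i_l}$, so $\sum_{\mathbf i}v_{\mathbf i}^2\le q_0$ when summed over all $q<q_0$. Likewise put $\varpi_{\mathbf i}=\prod_l\varpi_{i_l}$. Then $\sum_{\mathbf i}\varpi_{\mathbf i}^\chi\lesssim1$ for every fixed $\chi>1/\alpha$.

**Choosing the subspace.** Since $f^{(q)}$ has nonnegative coefficients, tensor powers give a map $\Psi_q$ with
$$f^{(q)}(\langle y,v'\rangle)=2P^q\langle\Psi_q(y),\Psi_q(v')\rangle,\qquad |\Psi_q|\le1\ \text{ on the unit ball}.$$
Hence $Bf_{\mathbf i}(v')=T_{\mathbf i}\Psi_q(v')$ for a linear map $T_{\mathbf i}$ satisfying
$$\|T_{\mathbf i}\|_{\rm HS}\lesssim P^qM^{\delta q}\varpi_{\mathbf i}\le M^\varepsilon\varpi_{\mathbf i}.$$

Choose $\chi>1/\alpha$ and $\tau\in(0,1]$ with $\tau\ge b-2-\varepsilon$ and $2-\chi\tau>1/\alpha$. This is possible because $b-2=\min\{2\alpha-1,1\}$.

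The matrix $\sum_{\mathbf i}\varpi_{\mathbf i}^{\chi-2}T_{\mathbf i}T_{\mathbf i}^\top$ has trace $\lesssim M^{2\varepsilon}$. Let $\mathcal V$ be the span of its top $\lfloor m/10\rfloor$ eigenvectors. Then
$$\|\Pi T_{\mathbf i}\|^2\lesssim M^{2\varepsilon}\min\{\varpi_{\mathbf i}^2,\ \varpi_{\mathbf i}^{2-\chi}/m\}\le M^{2\varepsilon}\varpi_{\mathbf i}^{2-\chi\tau}m^{-\tau}.$$
Summing gives $\sum_{\mathbf i}\|\Pi T_{\mathbf i}\|^2\lesssim M^{3\varepsilon}m^{2-b}$.

**Taking the supremum.** Fix $v'$. By Cauchy–Schwarz, the supremum of the Taylor sum over $v''$ contributes at most a constant times
$$\Big(\sum_{\mathbf i}\langle X,\Pi T_{\mathbf i}\Psi_q(v')\rangle^2\Big)^{1/2}.$$
By Minkowski's inequality, this has $L^r$ norm at most $r(\sum_{\mathbf i}\|\Pi T_{\mathbf i}\|^2)^{1/2}$. Taking $r\asymp h\log M$ controls the maximum over the grid and proves the lemma. ∎

### G.3 The Noise

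**Lemma 12.** W.h.p. over $G$, the matrix $\Sigma=\mathbb E[Bss^\top B^\top]$ satisfies $\Sigma\succeq M^{-1-O(\varepsilon)}I$. Moreover, $|Bs|^2\le M^{O(\varepsilon)}m/M$ w.h.p. over the sample.

*Proof.* Every entrywise power of $YY^\top$ is positive semidefinite. By the angle bound, those of degree above $P$ are $\succeq I/2$. Thus $\mathbb E[ss^\top]\succeq cP^{-1/2}I$, which gives the first claim.

For fixed $x$, put $\bar x=x/|x|$. Rotation invariance shows that $G^\top s$ has the law of
$$\Big(\sum_{j\le M}|\xi_j|\Big)\bar x+\sqrt M\,\mathcal N(0,I-\bar x\bar x^\top),$$
where the $\xi_j$ are independent standard Gaussians. Hence, w.h.p.,
$$|Bs|^2\lesssim|\bar x_I|^2+m/M\lesssim M^\varepsilon m\lambda_m+m/M .$$
Now use $\lambda_m\le1/M$. Markov's inequality turns this joint bound into a bound conditional on $G$. ∎

### G.4 Combining Terms

Fix a sketch satisfying Lemmas 11 and 12.

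**Removing the largest weights.** Sort the weights by decreasing size. Consider the first $\lfloor\log^2M\rfloor$ blocks of length $\lfloor m/(10\log^2M)\rfloor$. If the last weight in some block is at least half its first, cut just before that block. Otherwise cut after all these blocks, where the weights are superpolynomially small.

This removes a deterministic set $\mathcal T$ of at most $m/10$ steps. With $\Gamma^2=\sum_{t\notin\mathcal T}\gamma_t^2$, we have, for any fixed $K$,
$$\sqrt m\,\max_{t\notin\mathcal T}|\gamma_t|\lesssim\Gamma\log M+M^{-K}.\tag{5}$$

Condition on the samples in $\mathcal T$. They are independent of $\omega$ and of the other samples. Let $\Pi$ project onto the orthogonal complement of $\mathcal V$, the top $\lfloor m/10\rfloor$ eigenvectors of $\Sigma$, and the vectors $Bs_t$ for $t\in\mathcal T$. Its rank is at least $7m/10$. Lemma 12 gives
$$\|\Pi\Sigma\Pi\|\le M^{O(\varepsilon)}/M,\qquad \operatorname{tr}(\Pi\Sigma\Pi)\ge M^{-O(\varepsilon)}m/M .\tag{6}$$

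Replace $B\operatorname{sign}(g_t)$ by zero whenever the norm bound of Lemma 12 fails. All the vectors below are polynomially bounded, so this changes the expectations by $O(M^{-K})$. We omit these errors.

**Drift and martingale.** Write
$$\Pi(S^\top\theta_{\rm out})_I=\mathcal M+\mathcal D,\qquad \mathcal D=\frac2\pi\sum_{t\notin\mathcal T}\gamma_t\,\Pi B\varphi(Yv_t),$$
where $\mathcal M$ is a sum of martingale differences given $\omega$. Put
$$Z=\Pi w_I^*-\mathcal M,\qquad a_1=m^{-\beta},\qquad a_2=\Gamma/\sqrt M .$$

The choice of $m$, together with $N>m/2$, gives $m^{2-b}\le2M^{-C_3\varepsilon}m/M$. By Lemma 11, for large $C_3$ the squared drift of one step is negligible compared with the trace in (6). Since $\mathbb E[\mathcal M\mid\omega]=0$, we obtain
$$\mathbb E|Z|^2\gtrsim ma_1^2+M^{-O(\varepsilon)}ma_2^2 .\tag{7}$$

Khintchine's inequality, (T5), (5) and (6) give, for all $\xi$ and $r\ge2$,
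$$\|\langle Z,\xi\rangle\|_{L^r}\le r\,M^{O(\varepsilon)}(a_1+a_2)|\xi| .$$
Apply Lemma 11, and use $\sum_{t\notin\mathcal T}|\gamma_t|\le\sqrt N\,\Gamma=\sqrt{MN}\,a_2$:
$$\mathbb E|\langle Z,\mathcal D\rangle|\le M^{O(\varepsilon)}\sqrt{MN}\,m^{1-b/2}a_2(a_1+a_2)\le M^{O(\varepsilon)-C_3\varepsilon/2}\,m\,a_2(a_1+a_2).$$

For large $C_3$, (7) shows that this is at most $\frac14\mathbb E|Z|^2$. Therefore
$$\mathbb E|Z-\mathcal D|^2\ge\tfrac12\mathbb E|Z|^2\gtrsim m^{1-2\beta}.$$
Finally, $L(\theta_{\rm out})\ge\lambda_{2m}|Z-\mathcal D|^2$, so $\mathbb EL(\theta_{\rm out})\gtrsim m^{-p}$. This proves Theorem 5. ∎
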